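# A Short Convergence Proof for Randomized Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper gives a short proof of the convergence theorem of Tadić, Meyn and Tempo for their randomized penalty method in semi-infinite programming. The hypotheses are unchanged: convex data, a non-empty solution set, local moment and smoothness bounds, and summability conditions on the step-sizes and the diverging penalty parameters. The conclusion is that the distance to the solution set vanishes almost surely on the event that the iterates are bounded. The proof uses the squared distance to an $\varepsilon$-neighborhood of the solution set as a Lyapunov function, and needs only the convergence of a non-negative supermartingale. The two accompanying theorems on feasibility follow from the same lemma, under their original hypotheses.

**Keywords and phrases:** Semi-infinite programming, randomized algorithms, penalty methods, Lyapunov functions, supermartingales.

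## 1 Introduction

In this paper, we revisit the minimization of a function of finitely many variables under infinitely many inequality constraints. Tadić, Meyn and Tempo [13] proposed to sample one constraint at each iteration, and to take a gradient step on the objective plus a growing multiple of the sampled violation. Their main result (Theorem 4 below) concerns convex problems that have a solution. Under moment, smoothness and step-size conditions, it states that almost every bounded trajectory approaches the solution set. It needs no constraint qualification or error bound, and the solution set may be unbounded.

The difficulty is that an infeasible point can have a cost below the optimal value, so that the mean step can lead away from the solution set. In [13] this is handled path by path. The errors are split into series that are shown to converge, the increments are shown to vanish, the iterates are shown to return near the solution set infinitely often, and three sequences of crossing times are used to exclude repeated escapes. Deterministic hierarchical minimization meets the same difficulty, and there it is resolved by a case analysis along the trajectory; see [3, 12]. Other stochastic analyses rely on additional structure. In particular, see [7] for random feasibility steps under an error bound; [8] for growing penalties with finitely many linear constraints, using Hoffman's bound; and [4] for exact penalties under a constraint qualification.

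The main idea of this paper is to measure the distance to an $\varepsilon$-neighborhood of the solution set. On a given ball, all the points with unfavorable drift lie in this neighborhood once the penalty parameter is large, and there the Lyapunov function is flat. One drift inequality then replaces all four of the steps listed above.

The tools have a long history. Our Lemma 1 is a form of the stochastic Lyapunov argument of Kushner [5] and of Robbins and Siegmund [11], and we prove it in full. A Lyapunov function that vanishes on a ball was used by Bottou [2] to confine stochastic gradient iterates. The closest technique is that of Liu, Xie and Zhang [6], who use the squared excess of a scalar process over a threshold to obtain convergence to an interval, assuming an almost sure bound on the increments. No such bound is assumed in [13]. We truncate the distance rather than its square, so that second moments suffice, and we then let the threshold tend to zero. We have not seen this argument applied to the penalty recursion.

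The paper is organized as follows. Section 2 describes the problems and their stochastic representation. Section 3 states the algorithms and the theorems, numbered as in [13]. The convergence proofs are in the Appendix. Apart from elementary calculus and convexity [1], they use one outside result: *a non-negative supermartingale converges to a finite limit with probability one* [9].

## 2 Semi-Infinite Nonlinear Programming

Let $g:\mathbb R^p\times\mathbb R^q\to\mathbb R$ be Borel-measurable, continuous in its second argument and differentiable in its first. The feasible set is

$$D=\{x\in\mathbb R^p: g(x,y)\le 0 \text{ for all } y\in\mathbb R^q\}. \tag{1}$$

### 2.1 The Two Problems

The *feasibility problem* is to find a point of $D$. The *optimization problem*, for a differentiable function $f:\mathbb R^p\to\mathbb R$, is

$$\text{Minimize } f(x) \quad\text{subject to } x\in D. \tag{2}$$

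We write $\|\cdot\|$ for the Euclidean norm, $d(x,C)$ for the distance from $x$ to a set $C$, $I_C$ for the indicator of $C$, and $B_\rho$ for the closed ball of radius $\rho$ about the origin of $\mathbb R^p$.

### 2.2 Stochastic Representation

Fix a Borel probability measure $\mu$ on $\mathbb R^q$ that gives positive mass to every non-empty open set. Fix also a differentiable function $h:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. The mean violation and the sampled gradient are

$$\psi(x)=\int h(g(x,y))\,\mu(dy),\qquad H(x,y)=h'(g(x,y))\,\nabla_x g(x,y). \tag{3}$$

**Theorem 1.** *In this setting, $D=\{x\in\mathbb R^p:\psi(x)=0\}$.*

*Proof.* For $x\in D$ the integrand in (3) is identically zero. For $x\notin D$ it is positive on $\{y:g(x,y)>0\}$, which is non-empty and open, and hence has positive measure. ∎

## 3 Algorithms

In each algorithm, $\{Y_n\}_{n\ge1}$ is an i.i.d. sequence with law $\mu$, independent of the initial point $X_0$.

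### 3.1 Feasibility

The first algorithm is stochastic gradient descent on $\psi$:

$$X_{n+1}=X_n-\gamma_{n+1}H(X_n,Y_{n+1}),\quad n\ge0. \tag{4}$$

The assumptions of [13] are the following.

**A1** *The step-sizes are positive, with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.*

**A2** *For every $\rho\ge1$ there is a Borel function $\phi_\rho:\mathbb R^q\to[1,\infty)$ with $\int\phi_\rho^4\,d\mu<\infty$ such that, for $x,x'\in B_\rho$ and $y\in\mathbb R^q$,*

$$\begin{aligned}
\max\{h(g(x,y)),\,|h'(g(x,y))|,\,\|\nabla_xg(x,y)\|\}&\le\phi_\rho(y),\\
|h'(g(x,y))-h'(g(x',y))|&\le\phi_\rho(y)\|x-x'\|,\\
\|\nabla_xg(x,y)-\nabla_xg(x',y)\|&\le\phi_\rho(y)\|x-x'\|.
\end{aligned}$$

**A3** *The gradient $\nabla\psi$ has no zero outside $D$.*

**Theorem 2.** *Under A1–A3, the iterates (4) satisfy $d(X_n,D)\to0$ w.p.1 on the event $\{\sup_n\|X_n\|<\infty\}$.*

Given a compact convex set $Q\subset\mathbb R^p$ with Euclidean projection $\Pi_Q$, the projected algorithm is

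$$X_{n+1}=\Pi_Q\big(X_n-\gamma_{n+1}H(X_n,Y_{n+1})\big),\quad n\ge0. \tag{5}$$

**Theorem 3.** *Assume A1 and A2. If $h$ and all the functions $g(\cdot,y)$ are convex, and $D\cap Q\neq\emptyset$, then the iterates (5) satisfy $d(X_n,D)\to0$ w.p.1.*

Both theorems are proved in the Appendix.

### 3.2 Optimization

Let $\{\delta_n\}_{n\ge1}$ be positive numbers increasing to infinity. The penalty algorithm for (2) is

$$X_{n+1}=X_n-\gamma_{n+1}\big(\nabla f(X_n)+\delta_{n+1}H(X_n,Y_{n+1})\big),\quad n\ge0. \tag{6}$$

The assumptions are again those of [13].

**B1** *The step-sizes are positive, with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2\delta_n^2<\infty$.*

**B2** *The objective $f$ is convex, with a locally Lipschitz gradient.*

**B3** *The function $h$ and all the functions $g(\cdot,y)$ are convex, and A2 holds.*

**B4** *The value $\eta^*=\inf_Df$ is finite, and the solution set $D^*=\{x\in D:f(x)=\eta^*\}$ is non-empty.*

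**Theorem 4.** *Under B1–B4, the iterates (6) satisfy $d(X_n,D^*)\to0$ w.p.1 on the event $\{\sup_n\|X_n\|<\infty\}$.*

The proof, given in the Appendix, is based on the Lyapunov function

$$V(x)=\big(\max\{0,\ d(x,D^*)-\varepsilon\}\big)^2,\qquad\varepsilon>0. \tag{7}$$

A simple example shows why the usual choice $\varepsilon=0$ does not serve. Take $p=1$, $f(x)=-x$, $g(x,y)=x$ and $h(t)=(\max\{0,t\})^2$, so that $D^*=\{0\}$. A step with parameters $\gamma_n,\delta_n$ moves the point $x=1/(4\delta_n)$ to $x+\gamma_n/2$, which increases $x^2$ by at least $\gamma_n/(4\delta_n)$. For $\gamma_n=1/n$ and $\delta_n=\log(n+1)$, Assumptions B1–B4 hold but these increases are not summable. The squared distance therefore has no drift inequality with a summable error that is uniform on $B_1$.

## 4 Conclusion

Each of the three convergence theorems of [13] reduces to a one-step inequality and a single supermartingale. For the penalty method, the inequality comes from enlarging the solution set by $\varepsilon$.

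The proof of Theorem 4 does not use the Lipschitz conditions, the monotonicity of $\{\delta_n\}$, or the differentiability of $\psi$. It applies as written when $\nabla f$ and $H$ are replaced by Borel selections of subgradients of the convex functions $f$ and $h(g(\cdot,y))$, provided $\psi$ is finite and $\int\|H(x,y)\|^2\mu(dy)$ is bounded on bounded sets. As in [13], boundedness of the iterates (4) and (6) has to be verified separately.

## Appendix

Let $\mathcal F_n=\sigma\{X_0,Y_1,\dots,Y_n\}$. Each algorithm has the form $X_{n+1}=T_{n+1}(X_n,Y_{n+1})$ with Borel maps $T_n$, and the following lemma applies to any such recursion.

**Lemma 1.** *Let $K\subset\mathbb R^p$ be compact. Let $V,U:\mathbb R^p\to[0,\infty)$ be continuous, with $V=0$ at every zero of $U$ in $K$. Let $\gamma_n,b_n\ge0$ satisfy $\sum_n\gamma_n=\infty$ and $\sum_nb_n<\infty$. Suppose that, for some $N\ge0$,*

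$$\int (I_KV)(T_n(x,y))\,\mu(dy)\le V(x)-\gamma_nU(x)+b_n,\qquad x\in K,\ n>N. \tag{8}$$

*Then $V(X_n)\to0$ w.p.1 on the event $\{X_n\in K\text{ for all }n\ge N\}$.*

*Proof.* For $n\ge N$, let $J_n=I_K(X_N)\cdots I_K(X_n)$ and

$$S_n=J_nV(X_n)+\sum_{i=N}^{n-1}\gamma_{i+1}J_iU(X_i)+\sum_{i>n}b_i .$$

Each $S_n$ is non-negative, bounded and $\mathcal F_n$-measurable. Since $J_{n+1}=J_nI_K(X_{n+1})$ and $Y_{n+1}$ is independent of $\mathcal F_n$, inequality (8) gives $\mathsf E(S_{n+1}\mid\mathcal F_n)\le S_n$. Hence $S_n$ has a finite limit w.p.1.

Consider a path on which this limit exists and every $J_n$ equals one. The middle term of $S_n$ is non-decreasing and bounded, so it converges, and therefore $V(X_n)$ converges too. Since $\sum_n\gamma_n=\infty$, we also have $\liminf_nU(X_n)=0$. By compactness, a subsequence of $\{X_n\}$ tends to a point $x\in K$ with $U(x)=0$. Thus $\lim_nV(X_n)=V(x)=0$. ∎

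Since $I_KV\le V$, it is enough to verify (8) without the indicator.

We also record two consequences of the assumptions. First, A2 implies that $\psi$ is finite and that $\|H(x,y)\|^2\le\phi_\rho^4(y)$ for $x\in B_\rho$.

Second, suppose in addition that $h$ and all $g(\cdot,y)$ are convex. Then $h$ is non-decreasing, so $h(g(\cdot,y))$ is convex. Hence $\psi$ is convex and therefore continuous, and $D$ is closed. Since $h(g(\cdot,y))$ vanishes on $D$, the gradient inequality gives

$$(x-z)^TH(x,y)\ge h(g(x,y)),\qquad x\in\mathbb R^p,\ z\in D,\ y\in\mathbb R^q. \tag{9}$$

The three proofs below are independent of one another. The first two are standard applications of Lemma 1; for an early analysis of random methods for convex inequalities, see [10].

### Proof of Theorem 2

Fix $\rho\ge1$ and let $L=2\int\phi_{\rho+1}^4\,d\mu$. By A2 and dominated convergence, $\psi$ is continuously differentiable with $\nabla\psi(x)=\int H(x,y)\mu(dy)$. On $B_{\rho+1}$, the constant $L$ is both a bound and a Lipschitz constant for $\nabla\psi$. We claim that

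$$(I_{B_\rho}\psi)(x-s)\le\psi(x)-\nabla\psi(x)^Ts+L\|s\|^2,\qquad x\in B_\rho,\ s\in\mathbb R^p. \tag{10}$$

If $x-s\in B_{\rho+1}$, the right side is at least $\psi(x-s)$ by Taylor's formula. Otherwise $\|s\|>1$, so the right side is non-negative, while the left side is zero.

Set $s=\gamma_nH(x,y)$ in (10) and integrate. This gives (8) with $K=B_\rho$, $N=0$, $V=\psi$, $U=\|\nabla\psi\|^2$ and $b_n=L^2\gamma_n^2$. By A3 and Theorem 1, $V$ vanishes wherever $U$ does. Lemma 1, applied for $\rho=1,2,\dots$, shows that $\psi(X_n)\to0$ on almost every bounded path. All cluster points of such a path lie in $D$, so $d(X_n,D)\to0$. ∎

### Proof of Theorem 3

Choose $\rho\ge1$ with $Q\subset B_\rho$, and let $V(x)=d(x,D\cap Q)^2$. Given $x\in Q$, let $z$ be a point of $D\cap Q$ nearest to $x$. The projection $\Pi_Q$ is non-expansive and fixes $z$, so (9) gives

$$\begin{aligned}
V\big(\Pi_Q(x-\gamma_nH(x,y))\big)&\le\|x-z-\gamma_nH(x,y)\|^2\\
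&\le V(x)-2\gamma_nh(g(x,y))+\gamma_n^2\phi_\rho^4(y).
\end{aligned}$$

Integration gives (8) with $K=Q$, $N=1$, $U=2\psi$ and $b_n=\gamma_n^2\int\phi_\rho^4\,d\mu$. By Theorem 1, $V$ vanishes at the zeros of $U$ in $Q$. Since $X_n\in Q$ for all $n\ge1$, Lemma 1 yields $d(X_n,D)\le d(X_n,D\cap Q)\to0$ w.p.1. ∎

### Proof of Theorem 4

Fix $\rho\ge1$ and $\varepsilon>0$, and write $r(x)=d(x,D^*)$. The compact sets

$$\{x\in B_\rho:\ r(x)\ge\varepsilon,\ \ f(x)-\eta^*+m\psi(x)\le1/m\},\qquad m=1,2,\dots,$$

are decreasing. A point common to all of them would satisfy $\psi(x)=0$ and $f(x)\le\eta^*$. By Theorem 1 it would lie in $D^*$, contradicting $r(x)\ge\varepsilon$. Hence one of the sets is empty. Fix its index $m$, and choose $N$ so that $\delta_n\ge m$ for $n>N$. Then

$$f(x)-\eta^*+\delta_n\psi(x)\ge1/m\qquad\text{if } x\in B_\rho,\ r(x)\ge\varepsilon,\ n>N. \tag{11}$$

Let $\theta(x)=1-\varepsilon/\max\{r(x),\varepsilon\}$. This function is continuous and non-negative, and it vanishes exactly where $r(x)\le\varepsilon$. The function (7) is $V=(\theta r)^2$.

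Given $x$, let $z$ be a point of the closed set $D^*$ nearest to $x$. The point $w=x-\theta(x)(x-z)$ satisfies $\|w-z\|=(1-\theta(x))r(x)\le\varepsilon$. Thus $r(x-s)\le\|x-s-w\|+\varepsilon$ for every $s\in\mathbb R^p$, and so

$$V(x-s)\le\|x-w-s\|^2=V(x)-2\theta(x)(x-z)^Ts+\|s\|^2. \tag{12}$$

Now let $x\in B_\rho$, $n>N$ and $s=\gamma_n(\nabla f(x)+\delta_nH(x,y))$, so that $T_n(x,y)=x-s$. By (9), the convexity of $f$, and $\delta_n\ge1$,

$$(x-z)^Ts\ge\gamma_n\big(f(x)-\eta^*+\delta_nh(g(x,y))\big),\qquad \int\|s\|^2\mu(dy)\le L\gamma_n^2\delta_n^2,$$

where $L=2\max_{B_\rho}\|\nabla f\|^2+2\int\phi_\rho^4\,d\mu$. Integrating (12) gives

$$\begin{aligned}
\int V(T_n(x,y))\,\mu(dy)&\le V(x)-2\gamma_n\theta(x)\big(f(x)-\eta^*+\delta_n\psi(x)\big)+L\gamma_n^2\delta_n^2\\
&\le V(x)-\frac{2}{m}\,\gamma_n\theta(x)+L\gamma_n^2\delta_n^2 .
\end{aligned}$$

The last step follows from (11) when $r(x)\ge\varepsilon$, and from $\theta(x)=0$ otherwise.

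This is (8) with $K=B_\rho$, $U=2\theta/m$ and $b_n=L\gamma_n^2\delta_n^2$, which is summable by B1. Since $U$ and $V$ have the same zeros, Lemma 1 shows that $\limsup_n d(X_n,D^*)\le\varepsilon$ w.p.1 on $\{\sup_n\|X_n\|\le\rho\}$. Taking $\rho=k$ and $\varepsilon=1/k$ for $k=1,2,\dots$ completes the proof. ∎
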